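# Optimal Complexity of Distributionally Robust Optimization with Generative Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the oracle complexity of Distributionally Robust Optimization (DRO) when the adversary is a generative model with a bounded reconstruction loss. The expensive operation is a *solve*, which retrains the generator for a given decision and Lagrange multiplier. The convergence theorem of Wen and Yang for GAS-DRO gives an $\varepsilon$-stationary point after $O(\varepsilon^{-8})$ solves and $O(\varepsilon^{-8})$ samples. We reduce both counts to $O(\varepsilon^{-4})$, with no logarithmic factor. For $m$ simultaneous constraints, we prove that the optimal dimension-free number of solves is
$$\Theta\big(\varepsilon^{-4}+m\,\varepsilon^{-2}+m\log(1/\varepsilon)\big),$$
whereas nesting existing optimal methods costs $O(m\,\varepsilon^{-4}\log(1/\varepsilon))$. The lower bound holds for all randomized algorithms. We also show that the original theorem cannot hold under a general duality gap, and our guarantees cover this case with the appropriate objective.

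## 1 Introduction

DRO trains a decision against the worst distribution in an ambiguity set. Wen and Yang [1] proposed to form this set from all generative models whose reconstruction loss on the nominal data is within a budget. Such an adversary can leave the nominal support while remaining plausible. However, every response of the adversary requires retraining a generator, so the number of responses is a central measure of cost.

Their algorithm, GAS-DRO, takes $H$ gradient steps. Each step uses $K$ Lagrangian solves and $n$ generated samples. Their main result [1, Theorems 1 and 2] bounds the mean squared gradient of the Moreau envelope by
$$O\big(K^{-1/2}+n^{-1/2}+H^{-1/2}\big).$$
To guarantee gradient norm $\varepsilon$, each of $K,n,H$ must be of order $\varepsilon^{-4}$.

Existing tools remove part of this cost. One can run the stochastic subgradient method [4] and find the multiplier by a cutting-plane method at every step. Each component is optimal on its own, but their costs multiply. The product is especially large when there are many constraints, such as one budget per denoising step or per data source. We show that the product can be avoided, and we identify what replaces it.

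| Method | Solves | Samples |
|---|---|---|
| GAS-DRO [1], $m=1$ | $\varepsilon^{-8}$ | $\varepsilon^{-8}$ |
| Subgradient method [4] with inner cutting planes [10] | $m\varepsilon^{-4}\log(1/\varepsilon)$ | $\varepsilon^{-4}$ |
| Algorithm 1 | $m\varepsilon^{-4}$ | $\varepsilon^{-4}$ |
| Algorithm 2 | $\varepsilon^{-4}+m\varepsilon^{-2}+m\log(1/\varepsilon)$ | $\tilde O(\varepsilon^{-2})$ per solve |
| Lower bound | $\varepsilon^{-4}+m\varepsilon^{-2}+m\log(1/\varepsilon)$ | $\varepsilon^{-4}$ |

We make four contributions. **(1)** We give an inner procedure that converges geometrically and then follows a moving decision. For $m=1$ it needs two solves per step, amortized (Theorem 1). **(2)** With this procedure and one sample per step, the terms $K^{-1/2}$ and $n^{-1/2}$ disappear from the convergence bound (Theorem 2). **(3)** We give a second algorithm whose $\varepsilon^{-4}$ term does not depend on the number of constraints (Theorem 3). **(4)** We prove that all three terms in its complexity are necessary (Theorem 4).

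## 2 Related Work

**Generative Ambiguity Sets.** The model and the reduction to Lagrangian solves are due to Wen and Yang [1]. Zhang, Li and Jin [2] subsequently studied generator families constrained by Sinkhorn proximity, with a primal-dual implementation. We keep the model of [1].

**Weakly Convex Optimization.** Gradient descent with a max-oracle [3] and the stochastic subgradient method [4] take $O(\varepsilon^{-4})$ steps. Our outer analysis in Theorem 2 is their argument, and Algorithm 2 uses the inexact proximal scheme of [5]. These methods need the constrained inner problem to be solved for them. Li and Pan [6] proved that $\varepsilon^{-4}$ first-order queries are necessary for weakly convex functions; see also [7]. Our lower bound uses their chain of blocks, so its first term is an adaptation of their result. The new part forces a fresh search for the multiplier at every block.

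**Cutting Planes with a Low-Dimensional Block.** Gladin et al. [8] nest cutting planes with gradient methods and obtain product bounds. The closest work is by Fomin and Gasnikov [9]. For saddle problems that are smooth and strongly convex in the large block, with condition number $\kappa$, they replace the factor $m\sqrt\kappa$ by $m+\sqrt{m\kappa}$. Like us, they balance cuts against a bounded growth of the localizer's volume. Our objective is nonsmooth in both blocks and nonconvex in the large one, and its values are not observed.

We also use several established ideas: accuracy certificates [10], centroids of a version space in margin-based learning [11], a projection correction for constraints [12], and string-guessing lower bounds [13].

## 3 Generative Ambiguity Sets and the Oracle Model

**The Robust Objective.** Let $\mathcal W\subseteq\mathbb R^d$ be closed and convex. A generator $\theta\in\Theta$ has a distribution $P_\theta$ and a vector of reconstruction losses $J(\theta)\in\mathbb R^m$. For a budget vector $\alpha$, put
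$$F(w,\theta)=\mathbb E_{x\sim P_\theta}f(w,x),\qquad b(\theta)=\alpha-J(\theta),\qquad \phi(w)=\sup_{\theta:\,b(\theta)\ge0}F(w,\theta).$$
The case $m=1$ is that of [1]. We extend $F$ and $b$ linearly to finite mixtures $\pi$ of generators. The dual function is
$$Q(w,\mu)=\sup_\theta\,\{F(w,\theta)+\langle\mu,b(\theta)\rangle\}.$$

**Assumption 1.** For every $x$, the gradient $\nabla_wf(\cdot,x)$ is $\beta$-Lipschitz and has norm at most $L$ on $\mathcal W$.

**Assumption 2.** A known convex body $M\subset\mathbb R^m_+$ contains a minimizer of $Q(w,\cdot)$ over $\mathbb R^m_+$ for each $w\in\mathcal W$. The function $Q$ is finite on $\mathcal W\times M$, and $\langle\mu-\mu',b(\theta)\rangle\le B$ for all $\mu,\mu'\in M$ and all $\theta$.

For example, suppose that $|f|\le\bar f$ and $0\le J_i\le\bar J$, as in [1], and that the pretrained generator meets each budget with slack $s>0$. Then $Q(w,\mu)\ge-\bar f+s\|\mu\|_1$ and $Q(w,0)\le\bar f$. Every optimal multiplier therefore has $\|\mu\|_1\le2\bar f/s$, and we may take
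$$M=\{\mu\ge0:\|\mu\|_1\le\bar\mu\},\qquad \bar\mu=4\bar f/s,\qquad B=2\bar\mu\max\{\bar J,\|\alpha\|_\infty\}.\tag{1}$$
Our bounds depend on $B$ only through an additive logarithm.

**Oracles.** A *solve* at $(w,\mu)\in\mathcal W\times M$ returns a generator $\theta$, together with $b(\theta)$, such that
$$F(w,\theta)+\langle\mu,b(\theta)\rangle\ge Q(w,\mu)-\zeta .$$
The analysis in [1] takes $\zeta=0$. An algorithm may draw *samples* from any generator it has received, and may evaluate $f$ and $\nabla_wf$ on these samples at any point of $\mathcal W$. Other computation is not counted.

**Stationarity.** Define
$$\Phi(w)=\min_{\mu\in M}Q(w,\mu),\qquad \Psi(z)=\Phi_{1/(2\beta)}(z)=\min_{w\in\mathcal W}\{\Phi(w)+\beta\|w-z\|^2\}.$$
The function $Q+\frac\beta2\|w\|^2$ is jointly convex. Hence $\Phi$ is $\beta$-weakly convex, and it is also $L$-Lipschitz. If $\hat z$ is the minimizer defining $\Psi(z)$, then $\nabla\Psi(z)=2\beta(z-\hat z)$, and this gradient has norm at most $L$ for $z\in\mathcal W$. We call $z\in\mathcal W$ *$\varepsilon$-stationary* if $\|\nabla\Psi(z)\|\le\varepsilon$. We are given $w_1\in\mathcal W$ and a bound $\Delta\ge\Psi(w_1)-\inf\Phi$.

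**The Duality Gap.** If the inner problem has no duality gap, then $\Phi=\phi$, and our criterion is exactly that of [1]. In the setting of (1), Lagrange duality gives
$$\Phi(w)=\sup\{F(w,\pi):b(\pi)\ge0\}.$$
This is the worst case over mixtures that meet the budget on average. When $\Phi\neq\phi$, no general guarantee for $\phi$ is possible.

**Proposition 1.** *There are two instances with $m=d=\beta=L=1$, bounded $f$ and $J$, and a strictly feasible generator, with the following property. The output $w$ of any algorithm using exact solves, at any multipliers, satisfies $\mathbb E|\nabla\phi_{1/2}(w)|^2\ge2/9$ on at least one of them.*

Thus Theorem 2 of [1] needs either a further assumption or the objective $\Phi$. Its proof uses $\phi(\cdot)\ge F(\cdot,\theta)$ for the selected generator, although dual ascent gives feasibility only on average.

## 4 Algorithms for DRO with Generative Ambiguity Sets

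**Inner Maximization by Tracking.** A solve gives an affine cut on the multiplier. One gradient step weakens this cut only slightly, so we lower the old cuts and keep them. New solves are made until the stored cuts certify a good mixture.

> **Algorithm 1 (multiplier tracking).** Input: $H$, a step size $\lambda$, and $\delta=2\lambda L^2$.
>
> Keep a list of pairs $(\theta_t,\ell_t)$, initially empty. Write $\Lambda=\max_t\ell_t$, with $\max\emptyset=-\infty$. For $j=1,\dots,H$:
>
> 1. Let $\mu_t$ be the centroid of $\{\mu\in M:\Lambda(\mu)\le0\}$. Solve at $(w_j,\mu_t)$ to get $\theta_t$. Store it with $\ell_t(\mu)=\langle b(\theta_t),\mu-\mu_t\rangle$.
> 2. If $\min_M\Lambda<-\delta$, go back to 1.
> 3. Choose probability weights $\pi_j$ on the list such that $\sum_t\pi_j(t)\ell_t\ge-\delta$ on $M$. They exist by the minimax theorem.
> 4. Draw one sample $x_j$ from the mixture $\pi_j$, and set $w_{j+1}=\Pi_{\mathcal W}\big(w_j-\lambda\nabla_wf(w_j,x_j)\big)$.
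> 5. Subtract $\delta$ from every $\ell_t$.
>
> Return a uniformly random point among $w_1,\dots,w_H$.

For $m=1$, the centroid is the midpoint of an interval, and $\pi_j$ needs at most two generators.

**Joint Min-Max Solution.** Algorithm 1 pays order $m$ solves for each gradient step. Algorithm 2 pays this amount only once per proximal step. It cuts in $(w,\mu)$ jointly, using a Gaussian measure in $w$ and volume in $\mu$. The Gaussian removes the dependence on $d$. Only a set of candidate multipliers is carried between rounds, along with the center.

> **Algorithm 2 (Gaussian localization).** Set $\delta=\varepsilon^2/(1280\beta)$, $r=\varepsilon/(8\beta)$ and $\sigma=\delta/(24L)$. Start with $z=w_1$ and $M'=M$.
>
> In each round, let $Z=\{w\in\mathcal W:\|w-z\|\le L/\beta\}$. Let $\nu_0$ be the product of $\mathcal N(z,\sigma^2I)$ and Lebesgue measure on $M'$. For $t=1,2,\dots$:
>
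> 1. Let $(v_t,\mu_t)$ be the centroid of $\nu_{t-1}$, and let $y_t=\Pi_Z(v_t)$. Let $n_t$ be the unit vector along $v_t-y_t$, or $0$ if $v_t=y_t$.
> 2. Solve at $(y_t,\mu_t)$ to get $\theta_t$ and $b_t=b(\theta_t)$. Let $\hat g_t$ be the mean of $\nabla_wf(y_t,x)$ over $n_0$ samples from $P_{\theta_t}$. Put $g_t=\hat g_t+2\beta(y_t-z)$.
> 3. Define
> $$\omega_t(w,\mu)=\langle g_t,w-y_t\rangle+\langle b_t,\mu-\mu_t\rangle+\tfrac\beta4\|w-y_t\|^2,\qquad \Omega_t=\max_{i\le t}\omega_i.$$
> If $\min_{Z\times M'}\Omega_t\ge-3\delta$, set $T=t$ and leave the loop.
> 4. Obtain $\nu_t$ by restricting $\nu_{t-1}$ to the half-space $\langle g_t+3Ln_t,w-v_t\rangle+\langle b_t,\mu-\mu_t\rangle\le0$.
>
> Let $(z^+,\mu^+)$ minimize $\Omega_T$ on $Z\times M'$, and put $\rho=\|z^+-z\|$ and $\kappa=1+8\beta\rho^2/\delta$. Define
> $$D=\{\mu\in M':\min_{w\in Z}\Omega_T(w,\mu)\le2\delta\},\qquad M^+=M\cap\big(D+\kappa(D-D)\big).$$
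> If $\rho\le3r$, return $z$. Otherwise begin a new round with $(z,M')=(z^+,M^+)$.

## 5 Analysis

We first treat the inner maximization, then the two complete algorithms, and finally the lower bound. All proofs are in Appendix A. Put $c_1=1$ and $c_m=2m$ for $m\ge2$.

**Theorem 1 (Convergence of the inner maximization).** *Under Assumptions 1 and 2, every run of Algorithm 1 makes at most*
$$H+c_m\big(H-1+\log_2\max\{1,B/\delta\}\big)$$
*solves. At every step,*
$$F(w_j,\pi_j)+\min_{\mu\in M}\langle\mu,b(\pi_j)\rangle\ \ge\ \Phi(w_j)-\delta-\zeta.\tag{2}$$
*In the setting of (1), this implies $F(w_j,\pi_j)\ge\phi(w_j)-\delta-\zeta$, and $\mathbb E_{\theta\sim\pi_j}J_i(\theta)\le\alpha_i+2(\delta+\zeta)/\bar\mu$ for every $i$.*

For $m=1$ and a fixed decision, $K$ exact solves give error $2^{1-K}B$, compared with $O(K^{-1/2})$ in [1, Theorem 1]. The budget violation decreases at the same rate, and so does the corresponding excess term in their inclusive KL bound. Moreover, the logarithm is paid once for the whole run.

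**Theorem 2 (Convergence of Algorithm 1).** *Under Assumptions 1 and 2, take $\lambda=\sqrt{\Delta/(5\beta L^2H)}$. Using $H$ samples in total, Algorithm 1 satisfies*
$$\mathbb E\Big[\frac1H\sum_{j=1}^H\|\nabla\Psi(w_j)\|^2\Big]\le9L\sqrt{\frac{\beta\Delta}H}+4\beta\zeta .$$
*With probability at least $1-p$, the average itself is at most twice this bound plus $8L^2\log(1/p)/H$.*

With $m=1$ and exact solves, gradient norm $\varepsilon$ in mean square is reached with $H=\lceil81\beta\Delta L^2/\varepsilon^4\rceil$ samples and $2H+O(\log(2+\beta B/\varepsilon^2))$ solves. For general $m$, the governing quantity is
$$N^\star=\frac{\beta\Delta L^2}{\varepsilon^4}+\frac{m\beta\Delta}{\varepsilon^2}+m\log\frac{\beta B}{\varepsilon^2}.$$

**Theorem 3 (Convergence of Algorithm 2).** *Under Assumptions 1 and 2, let $\varepsilon^2\le\min\{L^2,\beta\Delta,\beta B\}$, $\zeta\le\varepsilon^2/(2560\beta)$ and $p\in(0,1)$. There is a batch size $n_0=O(L^2\varepsilon^{-2}\log(2N^\star/p))$ such that, with probability at least $1-p$, Algorithm 2 returns an $\varepsilon$-stationary point within $O(N^\star)$ solves. The implied constants are universal.*

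Up to order $L^2/\varepsilon^2$ constraints can thus be imposed without changing the order of the polynomial part of the bound. In this range, that part is smaller than the cost of nesting by a factor of order $m\log(\beta B/\varepsilon^2)$.

**Theorem 4 (Lower bound).** *Let $m\ge1$, $\beta\Delta\le L^2$ and $\varepsilon^2\le10^{-6}\beta\min\{\Delta,B\}$. Consider a randomized algorithm that uses at most $N$ exact solves, $n$ samples and $n'$ evaluations, where these finite bounds do not depend on $d$. Suppose it returns an $\varepsilon$-stationary point with probability at least $1/2$ on every instance with parameters $(m,\beta,L,\Delta,B)$. Then, for a universal $c>0$,*
$$N\ge cN^\star,\qquad n\ge c\,\beta\Delta L^2/\varepsilon^4 .$$
*The hard instances have bounded losses, finitely many generators and no duality gap.*

In this parameter range, the solve complexity is $\Theta(N^\star)$ and the sample complexity is $\Theta(\beta\Delta L^2/\varepsilon^4)$. For fixed $m$, including the setting of [1], Algorithm 1 attains both at once. The bound on $N$ does not depend on $n$ or $n'$, so additional sampling cannot bring the number of solves below order $N^\star$.

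## 6 Conclusion

We have lowered the guarantee for generative DRO from $\varepsilon^{-8}$ to the optimal order $\varepsilon^{-4}$, and determined how the number of solves depends on the number of constraints. These are oracle results. As in [1], each Lagrangian problem must be solved globally, here up to an error $\zeta$. The lower bound concerns general generator families, and a particular architecture may be easier.

**Future Directions.** Algorithm 2 uses exact centroids, whose computation we have not counted, and it needs more samples than Algorithm 1. We do not know whether one algorithm can attain both optimal counts when $m$ grows. It would also be useful to extend Theorem 4 to $\beta\Delta>L^2$, as [6, 7] do for first-order oracles.

## References

1. J. Wen and J. Yang. Distributionally robust optimization via generative ambiguity modeling. ICLR 2026. arXiv:2602.08976.
2. Z. Zhang, J. Y.-M. Li and Z. Jin. Generative distributionally robust optimization. arXiv:2607.24983, 2026.
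3. C. Jin, P. Netrapalli and M. I. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? ICML 2020.
4. D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.
5. D. Davis and B. Grimmer. Proximally guided stochastic subgradient method for nonsmooth, nonconvex problems. *SIAM J. Optim.*, 2019.
6. J. Li and S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.
7. K. Liu and Q. Wu. Large initial gaps in weakly convex optimization. arXiv:2612.06342, 2026.
8. E. Gladin, A. Sadiev, A. Gasnikov, P. Dvurechensky, A. Beznosikov and M. Alkousa. Solving smooth min-min and min-max problems by mixed oracle algorithms. arXiv:2103.00434, 2021.
9. I. Fomin and A. V. Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441, 2026.
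10. A. Nemirovski, S. Onn and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*, 2010.
11. R. Gilad-Bachrach, A. Navot and N. Tishby. Bayes and Tukey meet at the center point. COLT 2004.
12. A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT 2018.
13. G. Braun, C. Guzmán and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inf. Theory*, 2017.
14. L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
15. Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 1967.
16. C. A. Rogers and G. C. Shephard. The difference body of a convex body. *Arch. Math.*, 1957.
17. I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

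## Appendix A: Theorem Proofs

We use four published inequalities.

- **Grünbaum's inequality** [14]. For a finite measure with a log-concave density, a half-space whose boundary contains the centroid has a fraction between $1/e$ and $1-1/e$ of the mass.
- **Šidák's inequality** [15]. For a centered Gaussian vector $(\xi_i)$, we have $\Pr(|\xi_i|\le a\ \forall i)\ge\prod_i\Pr(|\xi_i|\le a)$.
- **The Rogers–Shephard inequality** [16]. A convex body $D\subset\mathbb R^m$ satisfies $\operatorname{vol}(D-D)\le4^m\operatorname{vol}D$.
- **The vector Hoeffding inequality** [17]. The mean of $n$ independent centered Euclidean vectors of norm at most $2L$ has norm at least $a$ with probability at most $2e^{-na^2/(8L^2)}$.

### A.1 Proof of Proposition 1

Let $\mathcal W=\mathbb R$, $w_1=0$ and $\alpha=1$. Take three generators that are point masses. Their losses are $-2$, $6$ and $\sin(\pi/4\pm w)$, and their values of $J$ are $0$, $2$ and $1$. The sign distinguishes the two instances, and $\phi_\pm(w)=\sin(\pi/4\pm w)$.

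Since $\max\{-2+\mu,6-\mu\}\ge2$, no solve returns the third generator. The output therefore has the same law on both instances.

Let $g_\pm$ be the envelope gradients at a point $w$, with proximal points $\hat w_\pm$. From $g_\pm=\phi_\pm'(\hat w_\pm)=2(w-\hat w_\pm)$ we get $|\phi'_\pm(w)|\le\frac32|g_\pm|$. Since $\phi_+'(w)^2+\phi_-'(w)^2=1$, it follows that $g_+^2+g_-^2\ge4/9$. Taking expectations proves the claim. ∎

### A.2 Proof of Theorem 1

**Accuracy.** A cut created at step $i$ equals $\ell_t(\mu)=\langle b(\theta_t),\mu-\mu_t\rangle-(j-i)\delta$ at step $j\ge i$. When it was created,
$$F(w_i,\theta_t)+\langle\mu_t,b(\theta_t)\rangle\ge Q(w_i,\mu_t)-\zeta\ge\Phi(w_i)-\zeta.$$
Each gradient step changes $F(\cdot,\theta_t)$ and $\Phi$ by at most $\lambda L^2=\delta/2$ each. Hence
$$F(w_j,\theta_t)+\langle\mu,b(\theta_t)\rangle\ge\Phi(w_j)-\zeta+\ell_t(\mu)\qquad(\mu\in M).$$
Averaging with the weights $\pi_j$ gives (2).

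In the setting of (1), let $v=\max\{0,\max_i(-b_i(\pi_j))\}$. The minimum in (2) equals $-\bar\mu v\le0$. Since $\Phi\ge\phi$, this gives the bound on $F(w_j,\pi_j)$. An optimal multiplier has $\ell_1$ norm at most $\bar\mu/2$, so $\Phi(w_j)\ge F(w_j,\pi_j)-\bar\mu v/2$. Together with (2), this gives $\bar\mu v/2\le\delta+\zeta$.

**Number of solves.** Let $\Lambda_t$ be the model just before solve $t$, and put $K_t=\{\mu\in M:\Lambda_t(\mu)\le0\}$.

There is always a point $\mu^\circ\in M$ with $\Lambda_t(\mu^\circ)\le-\delta$. This is trivial for $t=1$, and it follows from line 2 for a repeated solve within a step. If solve $t-1$ ended a step, the model including its cut was $0$ at $\mu_{t-1}$. Line 5 then lowered this value to $-\delta$.

Put $\eta=\min\{1,\delta/B\}$. By Assumption 2, $K_t$ contains $\mu^\circ+\eta(M-\mu^\circ)$. Thus
$$\operatorname{vol}K_t\ge\eta^m\operatorname{vol}M.$$

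If solve $t$ does not end its step, then $b(\theta_t)\ne0$, and $K_{t+1}$ is obtained by cutting $K_t$ through its centroid. The volume is multiplied by $1/2$ when $m=1$, and by at most $1-1/e<2^{-1/2}$ otherwise. In both cases the factor is at most $2^{-m/c_m}$.

If solve $t$ ends its step, every $\mu\in K_{t+1}$ has $\Lambda_t(\mu)\le\delta$. By convexity, $(\mu+\mu^\circ)/2\in K_t$. Therefore $\operatorname{vol}K_{t+1}\le2^m\operatorname{vol}K_t$.

Suppose solve number $N\ge H$ occurs. At most $H-1$ earlier solves ended a step, so
$$\eta^m\le2^{m(H-1)}\,2^{-(m/c_m)(N-H)}.$$
Taking logarithms gives the stated bound. ∎

### A.3 Proof of Theorem 2

Write $g_j=\nabla_wf(w_j,x_j)$ and $G_j=\nabla\Psi(w_j)=2\beta(w_j-\hat w_j)$. Given the history before $x_j$ is drawn, $g_j$ has mean $\bar g_j=\nabla_wF(w_j,\pi_j)$.

The function $F(\cdot,\pi_j)+\min_{\mu\in M}\langle\mu,b(\pi_j)\rangle$ is $\beta$-smooth and lies below $\Phi$, whether or not $\pi_j$ is feasible. By (2),
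$$\Phi(\hat w_j)\ge\Phi(w_j)-\delta-\zeta+\langle\bar g_j,\hat w_j-w_j\rangle-\tfrac\beta2\|\hat w_j-w_j\|^2.$$
Strong convexity of the proximal objective gives $\Phi(w_j)-\Phi(\hat w_j)\ge\frac{3\beta}2\|\hat w_j-w_j\|^2$. Consequently,
$$\langle\bar g_j,G_j\rangle\ge\tfrac12\|G_j\|^2-2\beta(\delta+\zeta).$$
Since the projection is nonexpansive,
$$\Psi(w_{j+1})\le\Phi(\hat w_j)+\beta\|w_j-\lambda g_j-\hat w_j\|^2\le\Psi(w_j)-\lambda\langle g_j,G_j\rangle+\beta\lambda^2L^2.$$
Put $Y_j=\langle\bar g_j-g_j,G_j\rangle$. Summing over $j$ and using $\delta=2\lambda L^2$ yields
$$\frac1H\sum_j\|G_j\|^2\le\frac{2\Delta}{\lambda H}+10\beta\lambda L^2+4\beta\zeta+\frac2H\sum_jY_j.\tag{3}$$
The first two terms sum to $4\sqrt5\,L\sqrt{\beta\Delta/H}$, and $\mathbb EY_j=0$. This proves the bound in expectation.

Conditionally on the history, $Y_j$ lies in an interval of length $2L\|G_j\|$. By Hoeffding's lemma, $\exp\sum_{j\le i}(aY_j-a^2L^2\|G_j\|^2/2)$ is a supermartingale in $i$. Take $a=1/(2L^2)$. By Markov's inequality, with probability at least $1-p$,
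$$\sum_jY_j\le\tfrac14\sum_j\|G_j\|^2+2L^2\log(1/p).$$
Substituting into (3) proves the second claim. ∎

### A.4 Proof of Theorem 3

Note that $\beta r^2=20\delta$, $\zeta\le\delta/2$ and $\delta\le B$. For $z\in\mathcal W$ and $u=(w,\mu)\in\mathcal W\times M$, define
$$X_z(u)=Q(w,\mu)+\beta\|w-z\|^2-\Psi(z),$$
$$q_z(\mu)=\min_{w\in\mathcal W}X_z(w,\mu),\qquad A(z)=\{\mu\in M:q_z(\mu)\le\delta\}.$$
The function $X_z-\frac\beta2\|w\|^2$ is convex, and $X_z$ attains its minimum $0$ at some $\hat u=(\hat z,\hat\mu)$. Hence $q_z$ is convex, and
$$X_z(u)\ge\tfrac\beta2\|w-\hat z\|^2,\qquad \operatorname{vol}A(z)\ge(\delta/B)^m\operatorname{vol}M.\tag{4}$$
The second inequality holds because $A(z)\supseteq\hat\mu+(\delta/B)(M-\hat\mu)$.

Until the last paragraph of the proof, we assume that every gradient estimate is accurate:
$$\|\hat g_t-\nabla_wF(y_t,\theta_t)\|^2\le\beta\delta/2.\tag{5}$$

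#### A.4.1 Transfer of the Multiplier Set

**Lemma 1.** *For $z,z'\in\mathcal W$, we have $X_z\le2X_{z'}+8\beta\|z-z'\|^2$.*

*Proof.* The difference $X_z-X_{z'}$ is affine in $w$ with slope $2\beta(z'-z)$. It does not depend on $\mu$, and it is nonpositive at $\hat u$. Therefore
$$X_z(u)-X_{z'}(u)\le2\beta\|z'-z\|\|w-\hat z\|\le4\beta\|z'-z\|^2+\tfrac\beta4\|w-\hat z\|^2.$$
By (4), the last term is at most $X_z(u)/2$. ∎

**Lemma 2.** *Suppose a round starts with $A(z)\subseteq M'$ and its loop ends. Then:*

1. *$\Omega_T(z^+,\mu^+)\le\delta$.*
2. *Every $(w,\mu)$ in $U=\{u\in Z\times M':\Omega_T(u)\le2\delta\}$ has $\|w-z^+\|\le r$. Moreover, $\|\hat z-z^+\|\le r$.*
3. *$A(z)\subseteq D$ and $A(z^+)\subseteq M^+$.*

*Proof.* The function $F(\cdot,\theta_t)+\beta\|\cdot-z\|^2$ is $\beta$-strongly convex. Let $g_t^*$ be its gradient at $y_t$. The guarantee of the solve gives
$$X_z(u)\ge X_z(y_t,\mu_t)-\zeta+\langle g_t^*,w-y_t\rangle+\langle b_t,\mu-\mu_t\rangle+\tfrac\beta2\|w-y_t\|^2.$$
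By (5), $\langle g_t-g_t^*,w-y_t\rangle\le\frac\delta2+\frac\beta4\|w-y_t\|^2$. Since $X_z\ge0$, we conclude that $\Omega_T\le X_z+\delta$.

If $X_z(u)\le\delta$, then $\mu\in A(z)\subseteq M'$. By (4), also $\|w-z\|\le\sqrt{2\delta/\beta}+L/(2\beta)\le L/\beta$. Thus $\{X_z\le\delta\}\subseteq U$. In particular $\hat u\in U$ and $A(z)\subseteq D$. Since $\Omega_T(\hat u)\le\delta$, part 1 follows.

The function $\Omega_T-\frac\beta4\|w\|^2$ is convex, and the minimum of $\Omega_T$ on $Z\times M'$ is at least $-3\delta$. Hence $\frac\beta4\|w-z^+\|^2\le5\delta$ on $U$. This is part 2.

Finally, let $\mu\in A(z^+)$. Lemma 1 gives $q_z(\mu)\le(\kappa+1)\delta$. By convexity, $\mu'=\hat\mu+(\mu-\hat\mu)/(\kappa+1)$ lies in $A(z)\subseteq D$. Therefore $\mu=\mu'+\kappa(\mu'-\hat\mu)\in M^+$. ∎

By induction, every round starts with $A(z)\subseteq M'$. In particular, $M'$ is always a convex body.

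#### A.4.2 Volume Reduction within a Round

**Lemma 3.** *Suppose $t$ cuts have been made in a round. Let $V\subseteq M'$ be measurable. Assume that each $\mu\in V$ has some $w\in Z$ with $\|w-z\|\le R$ and $\Omega_t(w,\mu)\le-\delta/2$. Then*
$$\operatorname{vol}V\le(2/3)^t\,e^{R^2/(2\sigma^2)}\operatorname{vol}M'.$$

*Proof.* Put $a_i=g_i+3Ln_i$. Since $\|g_i\|\le3L$, we have $\|a_i\|\le6L$. For $w\in Z$, the projection property gives $\langle n_i,w-y_i\rangle\le0$. Hence
$$\langle a_i,w-v_i\rangle\le\langle g_i,w-y_i\rangle+\langle g_i,y_i-v_i\rangle-3L\|v_i-y_i\|\le\langle g_i,w-y_i\rangle.$$
So the affine function defining cut $i$ is at most $\omega_i$ on $Z\times M'$. If its normal were zero, then $\omega_i\ge0$ there, and the loop would have ended before the cut. Each cut is therefore a proper half-space through the centroid. Grünbaum's inequality shows that $\nu_t$ has positive mass, at most $(1-1/e)^t\operatorname{vol}M'$.

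Let $C=\{\xi\in\mathbb R^d:|\langle a_i,\xi\rangle|\le\delta/2\ \text{for all } i\le t\}$. For $\mu\in V$ and its point $w$, the set $(w+C)\times\{\mu\}$ survives all $t$ cuts.

We have $\sigma\|a_i\|\le\delta/4$, and a standard normal variable lies in $[-2,2]$ with probability above $0.95$. Šidák's inequality gives $\mathcal N(0,\sigma^2I)(C)\ge0.95^t$. Since $C=-C$,
$$\mathcal N(z,\sigma^2I)(w+C)=e^{-\|w-z\|^2/(2\sigma^2)}\int_C\cosh\frac{\langle w-z,\xi\rangle}{\sigma^2}\;\mathcal N(0,\sigma^2I)(d\xi)\ge e^{-R^2/(2\sigma^2)}\,0.95^t.$$
This bounds from below the Gaussian mass of the surviving slice at each $\mu\in V$. Integrate over $V$ and use $(1-1/e)/0.95<2/3$. ∎

**Lemma 4.** *The loop of every round ends, and*
$$\operatorname{vol}M^+\le\big(24(\kappa+1)\big)^m\,(2/3)^{T-1}\,e^{(\rho+r)^2/(2\sigma^2)}\operatorname{vol}M'.$$

*Proof.* If the loop does not end at $t$, some $(w^\circ,\mu^\circ)\in Z\times M'$ has $\Omega_t<-3\delta$. Lemma 3 then applies with $V=\mu^\circ+(\delta/B)(M'-\mu^\circ)$ and $R=L/\beta$. This bounds $t$, so the loop ends.

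We next show that
$$\operatorname{vol}D\le6^m(2/3)^{T-1}e^{(\rho+r)^2/(2\sigma^2)}\operatorname{vol}M'.\tag{6}$$
This is trivial for $T=1$. Otherwise, choose $u^\circ=(w^\circ,\mu^\circ)\in Z\times M'$ with $\Omega_{T-1}(u^\circ)<-3\delta$. Put
$$h=\|w^\circ-z^+\|,\qquad \tau=\min\{1/2,r/h\},\qquad u'=(w',\mu')=(1-\tau)(z^+,\mu^+)+\tau u^\circ,$$
where $r/0=\infty$. Then $\|w'-z^+\|\le r$. Part 1 of Lemma 2 and strong convexity in $w$ give
$$\Omega_{T-1}(u')\le(1-\tau)\delta-3\tau\delta-\tfrac\beta4\tau(1-\tau)h^2.$$
If $\tau=1/2$, the right side is at most $-\delta$. Otherwise $h>2r$, and the last subtracted term is at least $\beta r^2/4=5\delta$. In both cases $\Omega_{T-1}(u')\le-\delta$.

For $u\in U$, the point $\frac56u'+\frac16u$ has $\Omega_{T-1}\le-\frac56\delta+\frac26\delta=-\delta/2$. By part 2 of Lemma 2, its first component is within $\rho+r$ of $z$. Applying Lemma 3 to $V=\frac56\mu'+\frac16D$ proves (6).

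Finally, $M^+$ lies in a translate of $(\kappa+1)(D-D)$. The Rogers–Shephard inequality completes the proof. ∎

#### A.4.3 Total Number of Solves

In a nonfinal round we have $\rho>3r$. Lemma 2 gives
$$\Psi(z^+)\le\Phi(\hat z)+\beta r^2\le\Psi(z)-\beta(\rho-r)^2+\beta r^2\le\Psi(z)-\beta\rho^2/3.$$
The values $\rho^2$ of the nonfinal rounds therefore sum to at most $3\Delta/\beta$, and the algorithm stops. In the final round $\|z-\hat z\|\le4r$, so $\|\nabla\Psi(z)\|\le8\beta r=\varepsilon$.

Index the rounds by $e$, and put $x_e=\rho_e/r$. Nonfinal rounds have $x_e>3$, and the final round has $x_e\le3$. Hence
$$\sum_e(1+x_e^2)=O(\beta\Delta/\varepsilon^2).$$
Also $\kappa_e+1=2+160x_e^2$ and $r^2/\sigma^2=O(L^2/\varepsilon^2)$. Taking logarithms in Lemma 4 gives
$$T_e\log\tfrac32\le\log\frac{\operatorname{vol}M'_e}{\operatorname{vol}M_e^+}+O\Big(m+\frac{L^2}{\varepsilon^2}\Big)(1+x_e^2).$$
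The volume terms telescope. By (4) and part 3 of Lemma 2, their sum is at most $m\log(B/\delta)$. Thus $\sum_eT_e\le\bar N:=\lceil C_0N^\star\rceil$ for a universal constant $C_0$.

It remains to remove assumption (5). Take $n_0=\lceil16L^2\log(2\bar N/p)/(\beta\delta)\rceil$. Apply the vector Hoeffding inequality conditionally to each batch. A union bound shows that the first $\bar N$ estimates satisfy (5) with probability at least $1-p$. On this event, consider the run in which any later estimates are replaced by exact gradients. By the argument above, it succeeds within $\bar N$ solves. It therefore coincides with the actual run. ∎

### A.5 Proof of Theorem 4

Auxiliary notation in this subsection is local. The hard instance has $S$ stages. Passing a stage requires finding many hidden coordinates, which we call *keys*. This part follows the chain of [6]. We add *guards*, which keep the solver from returning a key until the hidden multiplier of its stage has been found.

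#### A.5.1 Construction

Fix integers $k\ge S\ge1$ and $\ell\ge1$, with **either $\ell=1$ or $S=1$**. Let $d=Skd_0$, where $d_0$ will be large. Take
$$\mathcal W=\{w:\|w\|\le R\},\qquad R=2\sqrt{Sk},\qquad w_1=0,\qquad M=[0,2]^m.$$
Split the coordinates into groups of size $d_0$, indexed by $(i,j)\in[S]\times[k]$. Choose one key independently and uniformly from each group, and let $y_{ij}(w)$ be that coordinate of $w$.

Let $\psi=0$ on $(-\infty,1/4]$ and $\psi=1$ on $[1,\infty)$. In between, let $\psi(y)=3t^2-2t^3$ with $t=(4y-1)/3$. Then $0\le\psi'\le2$, and $\psi'$ is $11$-Lipschitz. Define
$$A_0=1,\qquad A_i=\frac1k\sum_{j=1}^k\psi(y_{ij}),\qquad T_i=\sum_{i'=i}^SA_{i'}\qquad(i\in[S]).$$

For each $i\in[S]$ and $r\in[m]$, draw a string of independent uniform signs $s_{ir1},\dots,s_{ir\ell}$. Put $e_{irl}=1+2\sum_{l'\le l}3^{-l'}s_{irl'}\in[0,2]$, so that $e_{ir0}=1$. Stage $i$ has three kinds of *options*:

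- the null option, with value $0$;
- key options $p_{ij}=16(A_{i-1}-1)+1-y_{ij}$, for $j\in[k]$;
- guards $\gamma_{irl}=16(A_{i-1}-1-T_i)+2\cdot3^{2\ell-l}\big(3^{-l}-s_{irl}(\mu_r-e_{ir,l-1})\big)$, for $r\in[m]$ and $l\in[\ell]$.

Fix a finite set $\mathcal C$ of nonnegative unit vectors in $\mathbb R^S$ such that $\max_{c\in\mathcal C}\langle c,h\rangle\ge\|h\|/2$ for all $h\ge0$. A generator is a label $\theta=(c,o_1,\dots,o_S)$. Here $c\in\mathcal C$, each $o_i$ names an option of stage $i$, and at most one $o_i$ is a guard. The set $\Theta$ of labels is finite and does not depend on $d_0$, the keys or the signs.

Let $P_\theta$ be the point mass at the label $\theta$. Define $f$ and $b$ by the identity
$$f(w,\theta)+\langle\mu,b(\theta)\rangle=\sum_ic_i\,o_i(w,\mu)-16T_1(w),\tag{7}$$
whose right side is affine in $\mu$. A sufficiently large $\alpha$ makes $J=\alpha-b$ nonnegative.

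In (7), each $A_i$ with $i\ge1$ has a coefficient in $[-32,0]$. The assumptions on $f$ and $b$ therefore hold with
$$\beta_0=400/k,\qquad L_0=65\ge1+64\sqrt{S/k},\qquad B_0=2\cdot9^\ell.$$

**Only one stage can have a positive guard.** At most one $i$ satisfies $A_{i-1}-T_i>1/2$. Indeed, if $i'$ does, then $T_i\ge A_{i'-1}>1/2$ for every $i<i'$. Call this stage $i(w)$, and set $i(w)=1$ if there is none.

When $\ell=1$, we have $\gamma_{ir1}\le16(A_{i-1}-T_i-\frac12)$ on $M$. So all guards outside stage $i(w)$ are nonpositive on $M$. When $S=1$, the same conclusion is vacuous.

**The solver.** At each stage it selects a largest option, breaking ties by a fixed order with the null option first. It then selects a best $c\in\mathcal C$, again with a fixed order for ties. The result contains at most one guard, so it is an exact solve.

**There is no duality gap.** At $\mu_r=e_{i(w),r,\ell}$ we have $s_{i(w),r,l}(\mu_r-e_{i(w),r,l-1})\ge3^{-l}$ for all $l$. Every guard is then nonpositive. On the other hand, generators without guards have $b=0$, so they are feasible and bound $Q(w,\mu)$ from below for every $\mu\ge0$. It follows that Assumption 2 holds, and that
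$$\phi(w)=\Phi(w)=\max_{c\in\mathcal C}\langle c,h(w)\rangle-16T_1(w),\qquad h_i=\max\{0,\max_jp_{ij}\}.$$
In particular $\Phi(0)\le1$ and $\inf\Phi\ge-16S$. The initial gap is at most $17S$.

#### A.5.2 Stationary Points Require the Last Stage

**Lemma 5.** *If $w\in\mathcal W$ has $y_{Sj}(w)>1/4$ for at most $k/2$ indices $j$, then $\|\nabla\Phi_{1/(2\beta_0)}(w)\|>1/(4\sqrt k)$.*

*Proof.* Let $\hat w$ be the proximal point, and put $h=h(\hat w)$. If $h=0$, induction on $i$ gives $y_{ij}(\hat w)\ge1$ for all $i,j$. Then $\|w-\hat w\|\ge\frac34\sqrt{k/2}$, and multiplying by $2\beta_0$ proves the claim.

Suppose $h\ne0$. The function $\Phi$ is the maximum of the losses of the generators without guards. Optimality of $\hat w$ gives
$$2\beta_0(w-\hat w)=g+t\hat w.$$
Here $g$ is a convex combination of the gradients of those losses that are active at $\hat w$. Also $t\ge0$, with $t=0$ unless $\|\hat w\|=R$.

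An active generator has $c_io_i=c_ih_i$ for every $i$, and $\langle c,h\rangle\ge\|h\|/2$. Its gradient is nonpositive in every coordinate. Whenever $c_ih_i>0$, its option at stage $i$ is a key option, so the gradient is at most $-c_i$ at that key.

Let $v$ be the unit vector with entry $h_i/(\|h\|\sqrt k)$ at each key of stage $i$, and zero elsewhere. The previous paragraph gives $\langle-g,v\rangle\ge1/(2\sqrt k)$. Hence $\|g\|\ge1/(2\sqrt k)$.

The vector $g$ is supported on keys with $y_{ij}(\hat w)\le1$, since each of the conditions $\psi'(y_{ij})\ne0$ and $p_{ij}\ge0$ implies this inequality. Thus $\langle-g,\hat w\rangle\le\|g\|_1\le\sqrt{Sk}\,\|g\|=R\|g\|/2$. It follows that
$$\|g+t\hat w\|^2\ge\|g\|^2-tR\|g\|+t^2R^2\ge\tfrac34\|g\|^2>\frac1{16k}.\qquad∎$$

#### A.5.3 Information Obtained by an Algorithm

Call key $(i,j)$ *exposed* once the algorithm has sampled a generator with $o_i=p_{ij}$. Let $\mathcal G$ be the following event: every point used in a solve, in an evaluation, or as the output has $|y_{ij}|\le1/4$ at all keys not yet exposed.

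**Lemma 6.** *For sufficiently large $d_0$, we have $\Pr(\mathcal G)\ge3/4$.*

*Proof.* Fix the algorithm's seed, all signs, and all keys except $(i,j)$. Consider the run until this key is exposed or a point with $|y_{ij}|>1/4$ is first used. Evaluations before that moment do not depend on the position of the key, because $\psi$ and $\psi'$ vanish there. The vectors $b(\theta)$ do not depend on it either.

The points used, including a first violating point, are thus determined by the labels that the solver returns. There are at most $|\Theta|^N$ label sequences. Each gives at most $N+n'+1$ points, and each point has at most $16R^2$ coordinates of absolute value above $1/4$. A union bound over the keys gives
$$\Pr(\mathcal G^c)\le16\,Sk\,R^2(N+n'+1)|\Theta|^N/d_0.\qquad∎$$

**Lemma 7.** *The solver can be simulated by revealing prefixes of the sign strings, with the following properties.*

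1. *At most $2N$ signs are revealed in expectation.*
2. *If a solve at $w$ returns $p_{ij}$ while $T_i(w)=0$ and $|y_{ij}(w)|\le1/4$, then all $m\ell$ signs of stage $i$ have been revealed by the end of that solve.*

*Proof.* Condition on the seed and the keys. A solve at $w$ needs only the signs of stage $i=i(w)$.

Suppose the first unrevealed sign of string $r$ has index $l$, and put $x=|\mu_r-e_{ir,l-1}|$. Call $\gamma_{irl}$ the *next guard* of this string. Its largest possible value is
$$16(A_{i-1}-1-T_i)+2\cdot3^{2\ell-l}(3^{-l}+x)\ \ge\ 16(A_{i-1}-1-T_i)+2.\tag{8}$$
It takes this largest value with conditional probability at least $1/2$. Every later guard $l'>l$ of the same string is strictly below the left side of (8). Indeed, its prefactor is at most one third as large, and
$$3^{-l'}+|e_{ir,l'-1}-e_{ir,l-1}|\le3^{-l'}+3^{1-l}-3^{1-l'}<3^{1-l}.$$

The simulation ranks the options whose values are known together with the next guards, the latter taken at their largest possible values. Ties are broken by the solver's order. If a known option ranks first, it is selected. Otherwise, the sign of the first-ranked guard is revealed. If this guard attains its largest value, it is selected, and if not, the ranking is repeated.

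This procedure selects the same option as the solver. Each revelation ends it with conditional probability at least $1/2$. Everything the algorithm observes depends only on revealed signs, so the unrevealed signs stay independent and uniform. This proves part 1.

For part 2, a returned key option is positive, so $A_{i-1}>1/2$. Since $T_i=0$, we get $i=i(w)$. Moreover, $p_{ij}\le16(A_{i-1}-1)+5/4$, which is below (8). The simulation can therefore select $p_{ij}$ only when no next guard remains. ∎

#### A.5.4 Counting and Rescaling

Suppose the algorithm reaches gradient norm at most $1/(4\sqrt k)$ with probability at least $1/2$. By Lemma 6, success and $\mathcal G$ occur together with probability at least $1/4$. Consider such a run.

By Lemma 5, more than $k/2$ keys of stage $S$ are exposed before the output. Let $t_i$ be the first solve that returns a key option of stage $i$. At that solve no key of stage $i$ is exposed, and the returned option is positive. Hence $A_{i-1}>1/2$. For $i\ge2$, this means that more than $k/2$ keys of stage $i-1$ are already exposed. By backward induction, all $t_i$ exist and $t_1<\dots<t_S$.

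For each $i$, more than $k/2$ keys of stage $i$ are exposed between $t_i$ and $t_{i+1}$, where $t_{S+1}$ denotes the time of the output. A generator contains at most one key option of stage $i$. So more than $k/2$ distinct generators are returned and sampled in the period $[t_i,t_{i+1})$. These periods are disjoint, and therefore
$$N\ge Sk/2,\qquad n\ge Sk/2.\tag{9}$$

At solve $t_i$, no key of stages $i,\dots,S$ is exposed, so $T_i=0$. By part 2 of Lemma 7, all $Sm\ell$ signs are revealed during the run. Such runs have probability at least $1/4$, and part 1 gives
$$N\ge Sm\ell/8.\tag{10}$$

Finally, set
$$k=\Big\lfloor\frac{L^2}{(260\varepsilon)^2}\Big\rfloor,\qquad a=\frac{6400\,\varepsilon^2}\beta,\qquad \varrho=\frac{1600\,\varepsilon}{\beta\sqrt k}.$$
Replace $f(w,x)$ by $af(w/\varrho,x)$, $b$ by $ab$, and $\mathcal W$ by $\varrho\mathcal W$. The smoothness constant becomes $a\beta_0/\varrho^2=\beta$. Gradients, including those of the envelope, are multiplied by $a/\varrho=4\sqrt k\,\varepsilon$. Thus the Lipschitz constant is at most $L$, and the threshold in Lemma 5 becomes $\varepsilon$. The initial gap is at most $17Sa$, and the constant in Assumption 2 is at most $2\cdot9^\ell a$.

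We make two choices of $(S,\ell)$. Under the hypotheses of the theorem, both satisfy $1\le S\le k$, $\ell\ge1$, $17Sa\le\Delta$ and $2\cdot9^\ell a\le B$.

- Take $\ell=1$ and $S=\lfloor\Delta/(17a)\rfloor$. Then (9) gives $N,n=\Omega(\beta\Delta L^2/\varepsilon^4)$, and (10) gives $N=\Omega(m\beta\Delta/\varepsilon^2)$.
- Take $S=1$ and $\ell=\lfloor\log_9(B/(2a))\rfloor$. Then (10) gives $N=\Omega(m\log(\beta B/\varepsilon^2))$.

The largest of the three terms of $N^\star$ is at least $N^\star/3$, which completes the proof. ∎
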